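# Ranking ETO, IEO and SAA in Degenerate and Nonsmooth Problems: Stochastic Dominance above the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model can be turned into a decision by maximum likelihood (estimate-then-optimize, ETO) or by tuning it on the empirical cost (integrated-estimation-optimization, IEO). It can also be ignored (sample average approximation, SAA). For a well-specified model, Elmachtoub, Lam, Zhang and Zhao (2023) rank the limiting regrets in this order, in first-order stochastic dominance. They assume nonsingular Hessians and a smooth, locally injective map from parameters to decisions. We remove these assumptions and find the joint limit law of the three regrets whenever the regret function has a scaling limit at the optimum. In the limit, IEO is almost surely no worse than SAA, and ETO is no worse than IEO at every quantile from the median up. A symmetry condition, strictly weaker than the earlier hypotheses, gives all quantiles. Subanalytic problems with a unique optimum are covered without convexity, constraint qualifications or second-order conditions. The median threshold is sharp on every closed convex cone other than a subspace or a ray. When no scaling limit exists, the ranking still holds for cumulative regret.

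## 1. Introduction

Consider a decision maker who minimizes an expected cost and knows the underlying distribution only through a sample. SAA minimizes the empirical cost over all feasible decisions. Given a parametric model, ETO fits the model by maximum likelihood and acts as if the fit were true. IEO minimizes the empirical cost over those decisions that are optimal for some parameter.

Theorem 2 of Elmachtoub, Lam, Zhang and Zhao (2023), hereafter ELZZ, states that for a well-specified model the regrets, multiplied by the sample size $n$, have limits satisfying

$$\mathbb G^{ETO}\preceq_{st}\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}.\tag{1}$$

Their argument compares the covariances of asymptotically normal decisions. It needs a nonsingular Hessian and an optimal decision that is a twice differentiable function of the parameter, with injective Jacobian. Ordinary problems violate these requirements. A newsvendor with unknown mean and variance has more parameters than decisions. A capacity constraint about to become active makes the optimal decision nondifferentiable. A demand density that vanishes at the critical quantile changes the rate of convergence.

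This paper determines how much of (1) holds in such problems.

1. **A general ranking (Theorem 1).** Suppose the regret function has a scaling limit of any order $\alpha>1$. Then the three regrets, multiplied by $n^{\alpha/(2\alpha-2)}$, have an explicit joint limit. The second inequality in (1) holds almost surely. The first holds from the median up and for every increasing convex criterion. Under a symmetry condition it holds at all quantiles, and this case contains the theorem of ELZZ.
2. **Automatic validity (Theorem 2).** For subanalytic problems with a unique optimum, no further condition on the optimization geometry is needed.
3. **Cumulative regret (Theorem 3).** Without a scaling limit, the ranking can reverse along a subsequence of sample sizes. It still holds on logarithmic average.
4. **Sharpness (Theorem 4).** A single linear constraint can reverse the first inequality in (1) at any prescribed quantile below the median. For quadratic costs, we identify exactly the convex cones on which this happens.

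The proofs do not require the decisions to converge in distribution. We recover the regret as a derivative of the optimal value with respect to the noise level. The optimal value is convex in the noise and monotone in the feasible set, even for nonconvex problems. These two properties produce the two halves of the ranking.

## 2. Related Work

### 2.1 Statistical Comparisons

ELZZ is the closest work. We adopt its formulation and its insight that the efficiency of maximum likelihood explains the advantage of ETO. Elmachtoub et al. (2025) add finite-sample bounds, and Lan et al. (2025) treat local misspecification. Both comparisons retain nonsingular Hessians and a smooth oracle. In that setting, our almost sure inequality can also be read off the influence functions in Lan et al. (2025).

Lam (2021) compares SAA with its variants in second-order stochastic dominance. Lam and Wang (2026) study gains from side information, and Hu et al. (2022) compare rates in contextual linear optimization. Yang and Yuan (2026) obtain local minimax rates for linear objectives, including nonquadratic rates, from a scaling limit of the value function. They do not compare ETO with IEO.

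### 2.2 Nonregular Asymptotics and Gaussian Inequalities

Rescaling and epi-convergence are standard tools for nonnormal limits (King and Rockafellar 1993, Geyer 1994, Pflug 1995). Watanabe (2009) uses analytic geometry to study singular statistical models. The proportionality between regret and in-sample gain goes back, in the smooth case, to Akaike (1974). Chatterjee (2014) recovers an estimation error from a value function in convex least squares.

We use two existing Gaussian comparisons. One is the inequality of Anderson (1955). The other is its analogue above the median, which Fogarty (2026) derives from Ehrhard's inequality. Our contribution is the reduction that makes them applicable to regrets, together with its consequences and their sharpness.

## 3. Methodology and Preliminaries

Let $\Omega\subseteq\mathbb R^p$ be an arbitrary feasible set and $c(w,z)$ a cost. Let $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^q\}$ be a model, and put $v(w,\theta)=\mathbb E_\theta c(w,z)$. Fix an oracle solution $w_\theta\in\arg\min_\Omega v(\cdot,\theta)$ for each $\theta$, and let

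$$W=\{w_\theta:\theta\in\Theta\}\subseteq\Omega .$$

The data $z_1,\dots,z_n$ are i.i.d. from $P=P_{\theta_0}$, with $\theta_0$ interior to $\Theta$. We translate the decision space so that $w_{\theta_0}=0$. With $v_0=v(\cdot,\theta_0)$, the regret is $R(w)=v_0(w)-v_0(0)$.

### 3.1 Data-Driven Approaches

Let $\hat v_0(w)=n^{-1}\sum_i c(w,z_i)$, and let $\eta_n\ge0$ be a solver tolerance. All decisions are assumed measurable.

- **SAA:** $\hat w^{SAA}$ minimizes $\hat v_0$ over $\Omega$ to within $\eta_n$.
- **ETO:** $\hat w^{ETO}=w_{\hat\theta}$, where $\hat\theta$ is the maximum likelihood estimator.
- **IEO:** $\hat w^{IEO}$ minimizes $\hat v_0$ over $W$ to within $\eta_n$.

### 3.2 Notations

Unmarked expectations are under $P$, and $B_r$ is the closed ball of radius $r$ about $0$. We write

$$f_w(z)=c(w,z)-c(0,z),\qquad \nu_ng=n^{-1/2}\sum_{i=1}^n\big(g(z_i)-\mathbb Eg\big).$$

The relation $U\preceq_{st}V$ means $\mathbb P(U>t)\le\mathbb P(V>t)$ for all $t$. The $\tau$-quantile of $U$ is $Q_\tau(U)=\inf\{t:\mathbb P(U\le t)\ge\tau\}$.

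Let $\mathbb H$ be the separable Banach space of continuous functions $x:\mathbb R^p\to\mathbb R$ with $x(\lambda u)=\lambda x(u)$ for $\lambda\ge0$. Its norm is $\|x\|=\max_{\|u\|=1}|x(u)|$.

### 3.3 Basic Statistical Conditions

**Assumption 1 (Cost).** There are $r>0$ and $K$ with $\mathbb EK^2<\infty$ such that, for almost every $z$, the function $c(\cdot,z)$ is $K(z)$-Lipschitz on $B_r$ and the limit $D_u(z)=\lim_{t\downarrow0}f_{tu}(z)/t$ exists for every $u$.

The derivative $D_u$ need not be linear in $u$, so the cost may have a kink at the optimum with positive probability.

**Assumption 2 (Model).** The score $\ell$ at $\theta_0$ has mean zero and finite nonsingular covariance $\mathcal I$. Moreover:

1. $\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}\nu_n\ell+o_P(1)$.
2. $\mathbb E_{\theta_0+h}f_w-R(w)=h^\top\mathbb E[\ell D_w]+o(\|h\|\|w\|)$ as $(h,w)\to0$ with $w\in\Omega$.

Part 1 is the usual expansion of the maximum likelihood estimator (van der Vaart 1998, Theorem 5.39). Part 2 has a standard sufficient condition.

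**Proposition 1.** *Suppose Assumption 1 holds, with the Lipschitz bound valid for all $z$. If the model is differentiable in quadratic mean at $\theta_0$ and $\mathbb E_\theta K^2$ is bounded near $\theta_0$, then Assumption 2.2 holds.*

**Assumption 3 (Consistency and growth).** The three decisions converge to $0$ in probability. For some $a>0$ and $\alpha>1$, we have $R(w)\ge a\|w\|^\alpha$ on $\Omega\cap B_r$. The tolerance satisfies $\eta_n=o_P(n^{-\beta/2})$, where $\beta=\alpha/(\alpha-1)$.

The noise seen by ETO and the noise seen by the two empirical methods are, respectively,

$$X_n(u)=-\mathbb E[\ell D_u]^\top\mathcal I^{-1}\nu_n\ell,\qquad Z_n(u)=-\nu_nD_u .$$

**Lemma 1.** *Under Assumptions 1 and 2, $(X_n,Z_n)\xrightarrow{d}(X,Z)$ in $\mathbb H^2$. Here $Z=X+Y$, and $X,Y$ are independent centered Gaussian elements. Also, $X(u)=-\zeta^\top\mathbb E[\ell D_u]$ with $\zeta\sim N(0,\mathcal I^{-1})$.*

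Proofs are given in Appendix B.

## 4. Main Results

### 4.1 Optimization with a Scaling Limit

For $A\in\{W,\Omega\}$ and $t>0$, define

$$\rho_{A,t}(u)=\begin{cases}t^{-\alpha}R(tu),&tu\in A\cap B_r,\\+\infty,&\text{otherwise.}\end{cases}$$

**Assumption 4 (Scaling limit).** For $A\in\{W,\Omega\}$, the functions $\rho_{A,t}$ epi-converge to some $\rho_A$ as $t\downarrow0$. That is, for every $u$ and $t_k\downarrow0$, we have $\liminf_k\rho_{A,t_k}(u_k)\ge\rho_A(u)$ for all $u_k\to u$, and $\rho_{A,t_k}(u_k)\to\rho_A(u)$ for some $u_k\to u$.

The limits are lower semicontinuous, vanish at $0$, and are positively homogeneous of degree $\alpha$. They satisfy $\rho_W\ge\rho_\Omega\ge a\|\cdot\|^\alpha$. Hence the sets $S_A=\{\rho_A\le1\}$ are compact, and $0\in S_W\subseteq S_\Omega$. They need not be convex. Put

$$M_A(x)=\max_{u\in S_A}x(u),\qquad x\in\mathbb H .$$

**Theorem 1 (Ordering without nondegeneracy).** *Under Assumptions 1–4,*

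$$n^{\beta/2}\big(R(\hat w^{ETO}),R(\hat w^{IEO}),R(\hat w^{SAA})\big)\xrightarrow{d}\alpha^{-\beta}\big(M_W(X)^\beta,M_W(Z)^\beta,M_\Omega(Z)^\beta\big).$$

*Denote this limit by $(\mathbb G^{ETO},\mathbb G^{IEO},\mathbb G^{SAA})$. Then:*

*(a) $\mathbb G^{IEO}\le\mathbb G^{SAA}$ almost surely, with equality if $S_W=S_\Omega$.*

*(b) $Q_\tau(\mathbb G^{ETO})\le Q_\tau(\mathbb G^{IEO})\le Q_\tau(\mathbb G^{SAA})$ for every $\tau\in[1/2,1)$.*

*(c) $\mathbb P(\mathbb G^{ETO}\le\mathbb G^{IEO})\ge1/2$, and $\mathbb E\phi(\mathbb G^{ETO})\le\mathbb E\phi(\mathbb G^{IEO})$ for every nondecreasing convex $\phi$. The inequality between the means is strict unless $\mathbb G^{ETO}=\mathbb G^{IEO}$ almost surely.*

*(d) Suppose $\rho_\Omega$ is finite, even and strictly convex on a subspace $L$, and infinite off $L$. Suppose also that $u\mapsto D_u(z)$ is almost surely linear on $L$. Then the full ordering (1) holds.*

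Part (d) requires no differentiability or injectivity of the oracle and no relation between $p$ and $q$. It also allows singular Hessians. For example, $\rho_\Omega(u)=\sum_ju_j^4$ gives (1) at the rate $n^{-2/3}$.

If IEO converges faster than SAA, one can replace $\Omega$ by $W$. This leaves ETO and IEO unchanged and allows them to be compared at the faster scale.

**Remark.** ELZZ derive $\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}$ from a matrix inequality, their Lemma 2, which fails as stated. In their notation, take $\lambda=0$, $Q_1=I_2$, $Q_3=(1,0)^\top$, and let $Q_2$ be the all-ones matrix. The difference claimed to be positive semidefinite then has determinant $-1$. Part (a) confirms their conclusion without that lemma.

**Proof outline.** The rescaled gain from optimizing against noise $x$ is

$$\Psi_{A,t}(x)=\sup_u\{x(u)-\rho_{A,t}(u)\}.$$

**Lemma 2.** *Suppose Assumption 3 holds, and put $\kappa=a^{1-\beta}$. Each $\Psi_{A,t}$ is convex, its supremum can be restricted to $\|u\|\le\kappa\|x\|^{\beta-1}$, and*

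$$0\le\Psi_{A,t}(x)\le\kappa\|x\|^\beta,\qquad|\Psi_{A,t}(x)-\Psi_{A,t}(x')|\le\kappa\max(\|x\|,\|x'\|)^{\beta-1}\|x-x'\|,\tag{2}$$

$$\Psi_{A,t}(\lambda x)=\lambda^\beta\,\Psi_{A,\lambda^{\beta-1}t}(x)\qquad(\lambda>0).\tag{3}$$

*If Assumption 4 also holds, then $\Psi_{A,t}(x)\to\Psi_A(x):=(\alpha-1)(M_A(x)/\alpha)^\beta$ as $t\downarrow0$, uniformly on compact subsets of $\mathbb H$.*

The next lemma traps the regret between difference quotients of $\Psi$. It does not use Assumption 4.

**Lemma 3.** *Suppose Assumptions 1–3 hold. Let $(\hat w,A,\xi_n)$ be any of*

$$(\hat w^{ETO},W,X_n),\quad(\hat w^{ETO},\Omega,X_n),\quad(\hat w^{IEO},W,Z_n),\quad(\hat w^{SAA},\Omega,Z_n).$$

*Put $\delta_n=n^{-(\beta-1)/2}$ and $T_n=n^{\beta/2}R(\hat w)$. For each $\lambda>0$,*

$$(\lambda-1)T_n\le\Psi_{A,\delta_n}(\lambda\xi_n)-\lambda\Psi_{A,\delta_n}(\xi_n)+o_P(1).\tag{4}$$

Letting $\lambda\to1$ from both sides gives $T_n=(M_A(\xi_n)/\alpha)^\beta+o_P(1)$. Enlarging $A$ increases $M_A$, which gives (a). Passing from ETO to IEO adds independent Gaussian noise inside the convex function $M_W$, which leads to (b)–(d).

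**Verifying assumptions.** We first show that Theorem 1 contains the earlier result. We read the hypotheses of ELZZ with a square-integrable Lipschitz constant, as required by the normality theorem they invoke, and with the information identity used in their Proposition 2.B.

**Proposition 2.** *The hypotheses of Theorem 2 of ELZZ imply Assumptions 1–4 with $\alpha=2$, as well as the hypothesis of Theorem 1(d).*

Assumption 4 may seem hard to check, since $W$ is rarely explicit. For subanalytic problems it is automatic. This class includes analytic and semialgebraic expected costs on compact semialgebraic sets. It therefore allows integer, cardinality, semidefinite and complementarity constraints.

**Theorem 2 (Subanalytic problems).** *Let $\Omega$ and $\Theta$ be compact subanalytic sets, and let $v$ be continuous and subanalytic on $\Omega\times\Theta$. Suppose $v_0$ has a unique minimizer, and oracle ties are broken lexicographically or by any rule with subanalytic graph. Suppose Assumptions 1 and 2 hold, and $\sup_\Omega|\hat v_0-v_0|+\eta_n\xrightarrow{P}0$. Then one of the following holds.*

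*(i) With probability tending to one, ETO has zero regret, and IEO and SAA have regret at most $2\eta_n$.*

*(ii) There is a rational $\alpha>1$ for which Assumptions 3 and 4 hold, provided $\eta_n=o_P(n^{-\beta/2})$, and $S_\Omega\ne\{0\}$. Thus Theorem 1 applies. If $\operatorname{Var}D_u>0$ for all $u\ne0$, then $\mathbb P(\mathbb G^{SAA}>0)\ge1/2$, so the rate is exact for SAA.*

### 4.2 Optimization without a Scaling Limit

Without Assumption 4, the scaled regrets may oscillate, and SAA can beat both other methods for infinitely many $n$ (Example 2 below). Such reversals cannot persist on average. For a method $\bullet$ and a truncation level $\Lambda$, define

$$L_N^\bullet(\Lambda)=\frac1{\log N}\sum_{n\le N}\frac1n\,\mathbb E\min\{n^{\beta/2}R(\hat w^\bullet_n),\Lambda\}.$$

**Theorem 3 (Ordering of cumulative regrets).** *Under Assumptions 1–3, there is a function $\epsilon(\Lambda)$, tending to $0$ as $\Lambda\to\infty$, such that*

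$$\limsup_{N\to\infty}\big[L_N^{ETO}(\Lambda)-L_N^{IEO}(\Lambda)\big]\le\epsilon(\Lambda),\qquad\limsup_{N\to\infty}\big[L_N^{IEO}(\Lambda)-L_N^{SAA}(\Lambda)\big]\le\epsilon(\Lambda).$$

*In particular, if $\alpha=2$ and the three sequences $nR(\hat w_n^\bullet)$ are uniformly integrable, then*

$$\sum_{n\le N}\mathbb ER(\hat w_n^{ETO})\le\sum_{n\le N}\mathbb ER(\hat w_n^{IEO})+o(\log N)\le\sum_{n\le N}\mathbb ER(\hat w_n^{SAA})+o(\log N).$$

## 5. Constrained Stochastic Optimization

Constraints enter our results only through $\Omega$. Suppose $v_0$ and finitely many constraint functions are $C^2$, the active gradients are linearly independent, and the second-order sufficient condition holds. Take $\alpha=2$, and let $H$ be the Hessian of the Lagrangian. Then $\rho_\Omega(u)=\frac12u^\top Hu$ on the critical cone, and $\rho_\Omega$ is infinite elsewhere (Rockafellar and Wets 1998, Theorem 13.14).

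Under strict complementarity the critical cone is a subspace. The hypothesis of Theorem 1(d) then holds whenever the cost is almost surely differentiable at the optimum. The next result shows that, apart from rays, no other cone guarantees the full ordering.

**Theorem 4 (The median is sharp).** *Let $\Omega$ be a closed convex cone and $c(w,z)=\frac12\|w\|^2-w^\top z$. Consider models $P_\theta=N(\Gamma\theta,\Sigma)$, $\theta\in\mathbb R^q$, with $\Gamma$ injective, $\Sigma$ positive definite, $\theta_0=0$ and $\eta_n=o(1/n)$. Assumptions 1–4 hold with $\alpha=2$.*

*(i) If $\Omega$ is a subspace or a ray, then (1) holds for every such model.*

*(ii) Otherwise, for every $\epsilon>0$ there is such a model with $q=1$ in which*

$$\mathbb P(\mathbb G^{ETO}>0)=1,\qquad\mathbb P(\mathbb G^{IEO}=0)\ge\tfrac12-\epsilon .$$

*With exact solutions, the regrets satisfy the same two statements at every sample size.*

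Thus the constant $1/2$ cannot be improved in Theorem 1(b) or 1(c), even for a half-plane.

ELZZ leave the verification of their constrained assumptions to future work. Ours are easy to check for the capacitated newsvendor. Let $\Omega$ be a polytope and let holding and backlog costs be positive. Let demand be nondegenerate Gaussian, with mean and covariance analytic near a compact box $\Theta$. Assume the model is identifiable and has nonsingular Fisher information.

The cost is convex and uniformly Lipschitz, which gives Assumption 1 and the uniform law of large numbers. Standard likelihood theory and Proposition 1 give Assumption 2. Finally, $v$ is analytic and $v_0$ is strictly convex. Theorem 2 therefore applies at every interior $\theta_0$, including those where the active constraints change.

## 6. Contextual Stochastic Optimization

Let $z$ denote a covariate and a response together. Let $P_\theta$ combine the conditional model with the true covariate law, which none of the methods needs to know. Let $w\in\Omega$ label a finite-dimensional class of feasible policies that contains every oracle policy, and let $c(w,z)$ be the cost of policy $w$.

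This is an instance of Section 3, so Theorems 1–3 apply under their stated assumptions. Labeling the oracle policies by their own parameters gives $W=\Omega=\Theta$, which is the setting of Theorem 8 of ELZZ. A larger policy class adds a comparison with SAA over that class.

## 7. Examples

Two examples show that uniqueness and the scaling limit cannot simply be dropped. In both, $z\sim N((\theta,0),\operatorname{diag}(1,\sigma^2))$, $\Theta=[-1,1]$, $\theta_0=0$ and $\eta_n=0$. Write $\sqrt n\,\bar z=(g_1,\sigma g_2)$, where $g_1,g_2$ are independent standard normals. The oracle is $w_\theta=(\theta,0)$, so ETO and IEO coincide and satisfy $nR\xrightarrow{d}g_1^2/2$.

**Example 1 (Several optima).** Let $\Omega=\{w\in[-1,1]^2:w_1w_2=0\}$ and $c=\frac12w_1^2-w^\top z$. The empirical minimum is $-|\bar z_2|$ on the vertical segment and at least $-\bar z_1^2/2$ on the horizontal one. With probability tending to one, SAA chooses the vertical segment and has zero regret.

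**Example 2 (No scaling limit).** Fix $\epsilon\in(0,1)$, and let $c=\frac12\|w\|^2-w^\top z$ and

$$\Omega=\big([-1,1]\times\{0\}\big)\cup\{(0,\pm\epsilon/j!):j\ge1\}.$$

Assumptions 1–3 hold. Take $n=(k!)^2$. If $2\epsilon\sigma|g_2|>\epsilon^2+g_1^2$, a point with $j=k$ has lower empirical cost than the whole segment. If also $\epsilon k>2\sigma|g_2|$, every point with $j<k$ has positive empirical cost. SAA then chooses a point with $j\ge k$.

For large fixed $\sigma$ and all large $k$, it follows that $nR(\hat w^{SAA})\le\epsilon^2/2$ with probability at least $1-\epsilon$. The corresponding probability for ETO and IEO tends to $\mathbb P(|g_1|\le\epsilon)<\epsilon$. Every closed set is the zero set of a $C^\infty$ function, so smooth constraints cannot replace subanalytic ones in Theorem 2.

## 8. Conclusions and Discussions

The ranking of ETO, IEO and SAA comes from convexity and monotonicity of the optimal value. It extends to singular Hessians, nonsmooth costs and nonconvex feasible sets. The exception is the comparison of ETO and IEO below the median, which can fail once symmetry is lost.

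Our results are asymptotic and finite-dimensional, and they retain a nonsingular Fisher information. The limits can vanish if the cost has no first-order noise along the flattest directions. Theorem 1 then does not rank the methods at finer scales. Singular statistical models and nonparametric policy classes would need further ideas.

## Appendix A. Known Results Used in the Proofs

**Fact 1 (Gaussian comparison).** Let $U,V$ be centered Gaussian vectors with $\operatorname{Cov}V-\operatorname{Cov}U$ positive semidefinite, and let $\mathcal C$ be closed and convex. Then $\mathbb P(U\in\mathcal C)\ge\mathbb P(V\in\mathcal C)$ in either of these cases:

1. $\mathcal C=-\mathcal C$ (Anderson 1955).
2. $\mathbb P(V\in\mathcal C)\ge1/2$ (Fogarty 2026, Corollary 2.2).

**Fact 2 (Lipschitz classes;** van der Vaart 1998, Example 19.7, Theorem 19.28 and Corollary 19.35**).** Suppose $g_0=0$ and $|g_u-g_{u'}|\le K\|u-u'\|$ on $B_m$, with $\mathbb EK^2<\infty$. Then:

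1. The class $\{g_u\}$ is Donsker.
2. $\mathbb E\sup_{\|u\|\le t}|\nu_ng_u|\le Ct$ for $t\le m$, with $C$ independent of $n$ and $t$.
3. If the class varies with $n$, with $K$ and $m$ fixed, and $\mathbb Eg_{n,u}^2\to0$ for each $u$, then $\sup_u|\nu_ng_{n,u}|\xrightarrow{P}0$.

**Fact 3 (Subanalytic geometry;** van den Dries and Miller 1996**).** Compact subanalytic sets and semialgebraic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. Definability is preserved by first-order formulas. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,t_0)$ either vanishes near $0$ or equals $a_0t^\alpha(1+o(1))$ as $t\downarrow0$, with $a_0\ne0$ and $\alpha$ rational.

## Appendix B. Proofs

Define

$$\omega_t(z)=\sup_{0<\|w\|\le t}\frac{|f_w(z)-D_w(z)|}{\|w\|}\le2K(z).$$

The functions $u\mapsto f_{su}(z)/s$ are $K(z)$-Lipschitz, so they converge uniformly on the unit sphere as $s\downarrow0$. Hence $D_u$ is $K$-Lipschitz in $u$ and $\omega_t\to0$ almost surely. By dominated convergence, $\mathbb E\omega_t^2\to0$.

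### B.1 Proofs of Results in Section 3

**Proof of Proposition 1.** Let $s_h$ be the square root of the density of $P_{\theta_0+h}$. Put $d_h=s_h-s_0-\frac12h^\top\ell s_0$, so that $\|d_h\|_2=o(\|h\|)$. For any $g$ with $|g|\le K$,

$$\mathbb E_{\theta_0+h}g-\mathbb Eg-h^\top\mathbb E[\ell g]=\int g\,d_h(s_h+s_0)+\frac12\int g\,h^\top\ell\,s_0(s_h-s_0).$$

The first integral is $o(\|h\|)$ by Cauchy–Schwarz. Split the second according to whether $K\le\|h\|^{-1/2}$. Since $\|s_h-s_0\|_2=O(\|h\|)$, Cauchy–Schwarz bounds the two parts by

$$O(\|h\|^{3/2})\qquad\text{and}\qquad O(\|h\|)\,\big(\mathbb E\|\ell\|^2\mathbf 1\{K>\|h\|^{-1/2}\}\big)^{1/2}.$$

The total is $o(\|h\|)$, uniformly in $g$. Take $g=f_w/\|w\|$ and use

$$\|\mathbb E[\ell(f_w-D_w)]\|\le\|w\|\,\mathbb E\big[\|\ell\|\omega_{\|w\|}\big]=o(\|w\|).\qquad\blacksquare$$

**Proof of Lemma 1.** Fact 2.1 and the central limit theorem give a joint Gaussian limit for $(Z_n,\nu_n\ell)$. The process $X_n$ is a continuous linear function of $\nu_n\ell$. Moreover,

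$$Z_n(u)-X_n(u)=-\nu_n\big(D_u-\mathbb E[\ell D_u]^\top\mathcal I^{-1}\ell\big),$$

and the function in parentheses is uncorrelated with $\ell$. Thus $Y=Z-X$ is independent of $\zeta$, and hence of $X$. ∎

### B.2 Proofs of Results in Section 4

**Proof of Lemma 2.** A supremum of affine functions is convex. The point $u=0$ gives the value $0$. On the other hand,

$$x(u)-\rho_{A,t}(u)\le\|x\|\|u\|-a\|u\|^\alpha,$$

which is negative for $\|u\|>\kappa\|x\|^{\beta-1}$. This proves the restriction of the supremum and (2). For (3), substitute $u=\lambda^{\beta-1}u'$ and use $\alpha(\beta-1)=\beta$.

Now suppose Assumption 4 holds. The sequences attaining the epi-limit give $\liminf_t\Psi_{A,t}(x)\ge\sup_u\{x(u)-\rho_A(u)\}$. Near-maximizers can be taken bounded, and passing to convergent subsequences gives the matching upper bound. By homogeneity,

$$\sup_u\{x(u)-\rho_A(u)\}=\sup_{s\ge0}\{sM_A(x)-s^\alpha\}=(\alpha-1)\big(M_A(x)/\alpha\big)^\beta .$$

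By (2), the convergence is uniform on compact sets. ∎

**Proof of Lemma 3.** Write $\delta=\delta_n$ and $\hat u=\hat w/\delta$. Note that $\delta^\alpha=\delta/\sqrt n=n^{-\beta/2}$.

*Step 1: $\hat u=O_P(1)$.* For ETO, optimality and Assumptions 2 and 3 give, with probability tending to one,

$$0\ge v(\hat w,\hat\theta)-v(0,\hat\theta)\ge a\|\hat w\|^\alpha-O_P(n^{-1/2})\|\hat w\|.\tag{5}$$

This implies $\|\hat w\|=O_P(\delta)$.

For IEO and SAA, work on the event that $\hat w\in B_r$ and $\eta_n\le\delta^\alpha$, whose probability tends to one. Suppose $2^j<\|\hat u\|\le2^{j+1}$. Since $\hat v_0(\hat w)\le\hat v_0(0)+\eta_n$, we must have $|\nu_nf_{\hat w}|\ge(a2^{j\alpha}-1)\delta$. By Fact 2.2 and Markov's inequality, for large $j$ this case has probability at most $C2^{j+1}/(a2^{j\alpha}-1)$. These bounds are summable because $\alpha>1$.

*Step 2: Local expansions.* For $\delta u\in A\cap B_r$,

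$$\delta^{-\alpha}[\hat v_0(\delta u)-\hat v_0(0)]=\rho_{A,\delta}(u)-Z_n(u)+\nu_n(f_{\delta u}/\delta-D_u).$$

The functions $f_{\delta u}/\delta-D_u$ are $2K$-Lipschitz in $u$ and tend to zero in $L^2$. By Fact 2.3, the last term is $o_P(1)$ uniformly on bounded sets. Assumption 2 gives, with the same uniformity,

$$\delta^{-\alpha}[v(\delta u,\hat\theta)-v(0,\hat\theta)]=\rho_{A,\delta}(u)-X_n(u)+o_P(1).$$

*Step 3: Conclusion.* The ETO decision minimizes $v(\cdot,\hat\theta)$ over both $W$ and $\Omega$. Thus in all four cases, $\hat w$ minimizes its objective over $A$ to within $o_P(\delta^\alpha)$. Both $\|\hat u\|$ and the radius $\kappa\|\xi_n\|^{\beta-1}$ of Lemma 2 are $O_P(1)$. Also, $T_n=\rho_{A,\delta}(\hat u)$ with probability tending to one. Step 2 therefore yields

$$\xi_n(\hat u)-T_n\ge\Psi_{A,\delta}(\xi_n)-o_P(1).$$

Consequently, with probability tending to one,

$$\Psi_{A,\delta}(\lambda\xi_n)\ge\lambda\xi_n(\hat u)-T_n\ge\lambda\Psi_{A,\delta}(\xi_n)+(\lambda-1)T_n-o_P(1).\qquad\blacksquare$$

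**Proof of Theorem 1.** Put $k_\lambda=(\lambda^\beta-\lambda)/(\lambda-1)$. Since $\xi_n$ is tight, Lemmas 2 and 3 give

$$T_n\le k_\lambda\Psi_A(\xi_n)+o_P(1)\quad(\lambda>1),\qquad T_n\ge k_\lambda\Psi_A(\xi_n)-o_P(1)\quad(\lambda<1).$$

As $\lambda\to1$, we have $k_\lambda\to\beta-1=1/(\alpha-1)$. Since $\Psi_A(\xi_n)=O_P(1)$,

$$T_n=\big(M_A(\xi_n)/\alpha\big)^\beta+o_P(1).\tag{6}$$

Lemma 1 and the continuity of $M_A$ give the joint limit. For ETO, (6) holds with both choices of $A$, so

$$M_W(X)=M_\Omega(X)\quad\text{almost surely}.\tag{7}$$

*Part (a).* This follows from $S_W\subseteq S_\Omega$.

*Part (b).* Suppose $\mathbb P(M_W(Z)\le m)\ge1/2$, and let $(u_j)$ be dense in $S_W$. Apply Fact 1.2 to $(X(u_j))_{j\le k}$ and $(Z(u_j))_{j\le k}$, with $\mathcal C=(-\infty,m]^k$. Letting $k\to\infty$ gives

$$\mathbb P(M_W(X)\le m)\ge\mathbb P(M_W(Z)\le m).$$

Taking $m=Q_\tau(M_W(Z))$ proves the first inequality. The second follows from (a).

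*Part (c).* Put $M_0=M_W(X)$ and $M_\pm=M_W(X\pm Y)$. The pairs $(M_0,M_+)$ and $(M_0,M_-)$ have the same law, and convexity gives $2M_0\le M_++M_-$. At least one of the equally likely events $\{M_\pm\ge M_0\}$ occurs, so each has probability at least $1/2$.

For any nondecreasing convex $\psi$,

$$\psi(M_0)\le\psi\Big(\frac{M_++M_-}2\Big)\le\frac{\psi(M_+)+\psi(M_-)}2 .$$

Take expectations with $\psi(m)=\phi((m/\alpha)^\beta)$. When $\phi$ is the identity, the expectations are finite because Gaussian norms have all moments. In that case $\psi$ is strictly increasing and strictly convex, so equality forces $M_0=M_+=M_-$ almost surely.

*Part (d).* The set $S_W$ need not be symmetric. We show that its symmetric part $S_0=S_W\cap(-S_W)$ already attains the ETO value.

For $y\in\mathbb R^q$, put $x_y(u)=-y^\top\mathbb E[\ell D_u]$, which is linear on $L$. Since $\zeta$ has full support, (7) and continuity give $M_W(x_y)=M_\Omega(x_y)$ for every $y$.

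Suppose this value is positive. Then $x_y$ has a unique maximizer $u$ on $S_\Omega$. Otherwise the midpoint of two maximizers would have $\rho_\Omega<1$, and could be scaled up to give a larger value. By evenness, $-u$ is the unique maximizer of $x_{-y}$ on $S_\Omega$. The compact subset $S_W$ attains both maxima, so $u\in S_0$. If the value is zero, it is attained at $0\in S_0$. Hence

$$M_W(X)=\max_{S_0}X,\qquad M_W(Z)\ge\max_{S_0}Z .$$

On $L$, both $X$ and $Z$ are Gaussian linear functionals. The linear functionals $x$ with $\max_{S_0}x\le m$ form a closed, convex, symmetric set. Fact 1.1 gives $M_W(X)\preceq_{st}M_W(Z)$, and (a) completes (1). ∎

**Proof of Proposition 2.** Assumption 1 holds with $D_u=\nabla_wc(0,z)\,u$. Assumption 2.1 follows from Theorem 5.23 of van der Vaart (1998) and the information identity.

For Assumption 2.2, put $V=\nabla_{w\theta}v(0,\theta_0)$ and

$$\Delta=v(w,\theta_0+h)-v(0,\theta_0+h)-v(w,\theta_0)+v(0,\theta_0)-w^\top Vh .$$

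The mean value theorem in $w$, with twice differentiability of $v$, gives $\Delta=o(\|w\|(\|w\|+\|h\|))$. The same argument in $h$ gives $\Delta=o(\|h\|(\|w\|+\|h\|))$. The smaller bound is $o(\|w\|\|h\|)$. The interchange condition of ELZZ gives $w^\top Vh=h^\top\mathbb E[\ell D_w]$.

Next, $0$ is interior to $\Omega$, and $R(w)=\frac12w^\top Hw+o(\|w\|^2)$ with $H$ positive definite. Together with their consistency results and tolerances, this gives Assumption 3. It also gives $\rho_\Omega(u)=\frac12u^\top Hu$, so the hypothesis of (d) holds.

It remains to treat $W$. Let $J$ be the Jacobian of the oracle at $\theta_0$. Their IEO Hessian $J^\top HJ$ is nonsingular, so $J$ is injective. Suppose $w_{\theta_k}/t_k\to u$ with $t_k\downarrow0$. Then $R(w_{\theta_k})\to0$, and their separation condition for IEO gives $\theta_k\to\theta_0$. By injectivity, $(\theta_k-\theta_0)/t_k$ is bounded, so $u\in\operatorname{range}J$. Conversely, $w_{\theta_0+th}/t\to Jh$ for every $h$. Thus $\rho_W$ exists, equals $\rho_\Omega$ on $\operatorname{range}J$, and is infinite elsewhere. ∎

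**Proof of Theorem 2.** The IEO and SAA regrets are at most $2\sup_\Omega|\hat v_0-v_0|+\eta_n$. The ETO regret is at most $2\sup_\Omega|v(\cdot,\hat\theta)-v_0|$. Both bounds vanish in probability, so compactness and uniqueness give consistency.

By Fact 3, $\Omega$, $R$, the oracle and $W$ are definable. If $0$ is not isolated in $\Omega$, then

$$g(t)=\min\{R(w):w\in\Omega,\ \|w\|=t\}$$

is defined, positive and definable for all small $t>0$. Hence $g(t)=a_0t^\alpha(1+o(1))$, with $a_0>0$ and $\alpha$ rational. Since $R$ is Lipschitz near $0$, we have $\alpha\ge1$.

*Case 1: $0$ is isolated, or $\alpha=1$.* Then $R(w)\ge a\|w\|$ on $\Omega$ near $0$, for some $a>0$. Inequality (5), with exponent $1$, forces $\hat w^{ETO}=0$ with probability tending to one. For $0<\|w\|\le t$,

$$\frac{|\hat v_0(w)-\hat v_0(0)-R(w)|}{\|w\|}\le\frac1n\sum_i\omega_t(z_i)+\mathbb E\omega_t+\frac{\|Z_n\|}{\sqrt n}\xrightarrow{P}2\mathbb E\omega_t .$$

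Choose $t$ with $2\mathbb E\omega_t<a/2$. With probability tending to one, both empirical methods then satisfy $\eta_n\ge R(\hat w)-\frac a2\|\hat w\|\ge R(\hat w)/2$. This proves (i).

*Case 2: $\alpha>1$.* The growth bound holds with $a=a_0/2$ after shrinking $r$. For $A\in\{W,\Omega\}$, the epigraphs $E_t$ of $\rho_{A,t}$ form a definable family, and each contains the origin. For each point $y$, the function $t\mapsto\operatorname{dist}(y,E_t)$ is bounded and definable. By Fact 3, it converges as $t\downarrow0$. The inner and outer limits of $E_t$ therefore coincide, which is epi-convergence (Rockafellar and Wets 1998, Definition 7.1 and Proposition 7.2).

Let $w(t)$ attain $g(t)$, and let $u$ be a cluster point of $w(t)/t$. Then $\|u\|=1$ and $\rho_\Omega(u)\le a_0$. So a positive multiple of $u$ lies in $S_\Omega$. If $\operatorname{Var}D_u>0$, then $\mathbb P(\mathbb G^{SAA}>0)\ge\mathbb P(Z(u)>0)=1/2$. ∎

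**Proof of Theorem 3.** Fix a triple from Lemma 3, and let $\xi$ be the limit of $\xi_n$. For $\lambda\in(0,2]\setminus\{1\}$, put

$$F_{n,\lambda}(x)=\frac{\Psi_{A,\delta_n}(\lambda x)-\lambda\Psi_{A,\delta_n}(x)}{\lambda-1}.$$

By convexity, this expression is nondecreasing in $\lambda$. Comparing with $\lambda=0$ and $\lambda=2$ gives $0\le F_{n,\lambda}(x)\le\kappa2^\beta\|x\|^\beta$. Define

$$\epsilon(\Lambda)=\mathbb E\big(\kappa2^\beta\max(\|X\|,\|Z\|)^\beta-\Lambda\big)^+,$$

which tends to zero as $\Lambda\to\infty$.

*Step 1: Reduction to Gaussian noise.* By (2), for fixed $\lambda$ the functions $F_{n,\lambda}$ are Lipschitz on bounded sets, uniformly in $n$. Skorokhod's representation and bounded convergence give

$$\mathbb E\min\{F_{n,\lambda}(\xi_n),\Lambda\}-\mathbb E\min\{F_{n,\lambda}(\xi),\Lambda\}\to0 .$$

For $\lambda_-<1<\lambda_+$, inequality (4) now yields

$$\mathbb EF_{n,\lambda_-}(\xi)-\epsilon(\Lambda)-o(1)\le\mathbb E\min\{T_n,\Lambda\}\le\mathbb EF_{n,\lambda_+}(\xi)+o(1).\tag{8}$$

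*Step 2: Averaging.* For real $y>0$, put $\delta_y=y^{-(\beta-1)/2}$ and $\chi(y)=\mathbb E\Psi_{A,\delta_y}(\xi)$. Identity (3) gives

$$\mathbb E\Psi_{A,\delta_y}(\lambda\xi)=\lambda^\beta\chi(y/\lambda^2).$$

With (2), this shows that $\chi$ is bounded and Lipschitz in $\log y$. Comparing sums with integrals against $dy/y$ gives

$$\sum_{n\le N}\frac{\chi(n/\lambda^2)}n=\sum_{n\le N}\frac{\chi(n)}n+O(1).$$

Let $\bar\chi_N=(\log N)^{-1}\sum_{n\le N}\chi(n)/n$, which is bounded. The logarithmic average of $\mathbb EF_{n,\lambda}(\xi)$ is then $k_\lambda\bar\chi_N+o(1)$. Averaging (8) and letting $\lambda_\pm\to1$ shows that every limit point of

$$L_N(\Lambda)-(\beta-1)\bar\chi_N$$

lies in $[-\epsilon(\Lambda),0]$.

*Step 3: Comparison.* Conditional Jensen's inequality and $W\subseteq\Omega$ give, for every $t$,

$$\mathbb E\Psi_{W,t}(X)\le\mathbb E\Psi_{W,t}(X+Y)\le\mathbb E\Psi_{\Omega,t}(X+Y).$$

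So the three averages $\bar\chi_N$ are ordered, which proves the first claim. Under uniform integrability, the truncation error vanishes as $\Lambda\to\infty$, uniformly in $n$. Taking $\beta=2$ gives the second claim. ∎

### B.3 Proof of the Result in Section 5

**Proof of Theorem 4.** Here $R(w)=\frac12\|w\|^2$, $D_u=-u^\top z$ and $\ell=\Gamma^\top\Sigma^{-1}z$. Assumption 1 holds with $K=r+\|z\|$, and both expansions in Assumption 2 are exact.

The oracle is $w_\theta=\Pi_\Omega(\Gamma\theta)$, where $\Pi$ denotes Euclidean projection, so ETO is consistent. The other two methods are consistent because $\frac12\|\hat w\|^2\le\hat w^\top\bar z+\eta_n$. Both $W$ and $\Omega$ are cones. Hence $\rho_A$ exists, equals $\frac12\|u\|^2$ on the closure of $A$, and is infinite elsewhere.

*Part (i).* A subspace is covered by Theorem 1(d). For a ray, $S_W$ is a segment $[0,k]$, so $M_W(x)=x(k)^+$. The centered normal variables $X(k)$ and $Z(k)$ have ordered variances. Therefore $X(k)^+\preceq_{st}Z(k)^+$, and Theorem 1(a) completes (1).

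*Part (ii).* We first find $\mu$ such that $u_\pm=\Pi_\Omega(\pm\mu)$ are linearly independent. Let $L=\Omega\cap(-\Omega)$.

- Suppose $L\ne\{0\}$. Then $\Omega=L\oplus\mathcal C$, where the cone $\mathcal C=\Omega\cap L^\perp$ is nonzero and contains no line. Take $\mu=l+k$ with nonzero $l\in L$ and $k\in\mathcal C$. Then $u_+=l+k$ and $u_-=-l+\Pi_{\mathcal C}(-k)$. Linear dependence would force $-k\in\mathcal C$, which is impossible.
- Suppose $L=\{0\}$. Then $\Omega$ contains linearly independent vectors $k_1,k_2$. Choose $\mu$ with $\mu^\top k_1>0>\mu^\top k_2$. Both $u_\pm$ are nonzero, and $\mu^\top u_\pm=\pm\|u_\pm\|^2$. Linear dependence would make one a negative multiple of the other, contradicting $L=\{0\}$.

Choose $e$ with $e^\top u_+=e^\top u_-=1$. Take $\Gamma=\mu$ and $\Sigma=I_p+\sigma^2ee^\top$. Then $W$ is the union of the rays through $u_+$ and $u_-$. Since $\hat\theta\ne0$ almost surely, ETO has positive regret almost surely.

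Exact IEO returns $0$ whenever $u_+^\top\bar z\le0$ and $u_-^\top\bar z\le0$. Write $\sqrt n\,\bar z=g+\sigma\gamma e$, with $g\sim N(0,I_p)$ and $\gamma\sim N(0,1)$ independent. This event has probability

$$\mathbb P\big(\sigma\gamma\le-\max\{u_+^\top g,\,u_-^\top g\}\big),$$

which tends to $1/2$ as $\sigma\to\infty$. By homogeneity, the laws of $nR(\hat w^{ETO})$ and $nR(\hat w^{IEO})$ do not depend on $n$. They therefore equal the laws of $\mathbb G^{ETO}$ and $\mathbb G^{IEO}$. ∎
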